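# The Square-Root Law of Low Rank and Low Precision Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A weight matrix $W\in\mathbb R^{n\times d}$ of a large language model can be stored as $Q+LR$, with a coarsely quantized backbone $Q$ and quantized factors of rank $k$. For isotropic calibration data, the guarantee of CALDERA (Saha et al., 2024) and the later spectral tail bounds credit the factors with removing a fraction $O(k/\min\{n,d\})$ of the quantization error. This work shows that the optimal fraction has order $\sqrt{k/\min\{n,d\}}$. One binary and one ternary factor attain it in linear time, at every backbone bit-width and without saturation. For a fixed backbone bit-width, even real-valued factors cannot improve this order. When the backbone has spare range, the constant is also determined: factors of fixed precision that occupy $\rho$ bits per weight remove exactly a fraction $(1+o(1))\sqrt{(8/5)\rho\ln 2}$, for $1\ll k\ll\min\{n,d\}$. Finally, asymptotically matching upper and lower bounds are given for an arbitrary calibration spectrum, with factor bit-widths that do not depend on the dimensions or on a condition number.

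## 1 Introduction

Memory is a main obstacle to running large language models, and post-training quantization is a standard remedy. Part of the accuracy lost to coarse rounding can be restored by a low-rank term. Saha, Sagan, Srivastava, Goldsmith and Pilanci [1] introduced CALDERA, which fits $W\approx Q+LR$ to calibration data $X\in\mathbb R^{m\times d}$ with all three matrices quantized.

Let $\Delta$ be the step of the backbone quantizer, and let $H=\frac1mX^\top X$. The main theorem of [1] (Thm. 4.1, formalized in App. C.4) bounds the normalized error asymptotically by

$$
\frac{\Delta^2}{\pi}\,d\lambda_{\max}(H)\Big(1-\frac kn\Big)\Big(1-\frac k{2n}\Big)+\epsilon. \tag{1}
$$

Its proof assumes a subtractively dithered backbone that never saturates. The bit-widths it requires for $L$ and $R$ depend on the dimensions and on the condition number of $H$.

That analysis rounds first and then fits $LR$ to the rounding error. Because this error has an almost flat spectrum, little of it can be removed. Here the factors are given a different role. Each value of $LR$ shifts $W$ relative to the grid and thereby produces a new rounding error, and the factors record the best shift found. The best of $2^{\rho nd}$ nearly independent trials lies about $\sqrt{\rho nd}$ standard deviations below the mean. This suggests a relative gain of order $\sqrt\rho$.

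Three results make this precise. Thm. 4.1 gives the optimal order of the gain, Thm. 4.2 gives its exact constant, and Thm. 4.3 treats every calibration spectrum.

### 1.1 Significance and Related Works

**Upper Bounds for $Q+LR$**: The closest successor of [1] is due to Zhang and Saab [3]. They build real-valued factors into GPTQ, which is equivalent to LDLQ [2], and obtain an error of order $\Delta^2\sum_{i>k}\lambda_i(H)$, up to regularization terms. For a flat spectrum the gain is again linear in $k$. Both Thm. 4.1 and Thm. 4.3 go below this spectral tail. BiLoCo [5] fits sign factors to $W$ before rounding and analyzes the fitting step. WaterSIC [6] approaches the water-filling limit for Gaussian weights in a different format, with per-column steps and entropy coding.

**Lower Bounds**: Volumetric lower bounds appear in [3] and in Saab, Zhang and Zhang [4]. They allow the step to vary, but they lose constant factors and so cannot detect a gain of size $o(1)$. The lower bounds below fix the step, as (1) does, and are accurate enough to identify the gain.

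**Borrowed Techniques**: The block decision in Alg. 1 is nearest-point decoding for the lattice $D_s^*$, and Alg. 2 uses Construction A [7]. Random linear codes for quantization modulo a grid are studied in [8, 9]. The likelihood weighting and Jensen step in App. C.3 follow [10]. The overlaps in App. C.2 resemble those of the large average submatrix problem [11], and the combination of a second moment bound with concentration is due to Frieze [12]. Counting sign patterns to bound the pseudo-dimension of low-rank matrices follows [13]. The main new technical step is Lemma C.1, which allows the bits of both factors to be used at once.

## 2 Problem Formulation

The backbone codebook has $B_Q\ge1$ bits and dynamic range $\Gamma$:

$$
\mathbb Q_Q=\{-\Gamma,-\Gamma+\Delta,\dots,\Gamma\},\qquad \Delta=\frac{2\Gamma}{2^{B_Q}-1}.
$$

As in the proof of (1), subtractive dither is allowed. The *dither* is a random matrix $U$ with $\|U\|_{\max}\le\Delta/2$, independent of $W$ and known to the decoder. It is *full* if its entries are independent and uniform on $[-\Delta/2,\Delta/2]$. The choice $U=0$ is permitted.

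A *scheme* is a possibly randomized rule that returns

$$
Q\in\mathbb Q_Q^{n\times d}+U,\qquad L\in\mathbb Q_L^{n\times k},\qquad R\in\mathbb Q_R^{k\times d}.
$$

Here $1\le k\le\min\{n,d\}$. The codebooks $\mathbb Q_L,\mathbb Q_R\subset\mathbb R$ are fixed in advance and have at most $2^{B_L}$ and $2^{B_R}$ points. The error of the scheme, and the number of factor bits per weight, are

$$
\mathcal E=\frac1{nm}\,\mathbb E\big\|(Q+LR-W)X^\top\big\|_F^2,\qquad \rho=\frac{k(nB_L+dB_R)}{nd}.
$$

The eigenvalues of $H\neq0$ are $\lambda_1\ge\dots\ge\lambda_d\ge0$. The matrix $W$ has *headroom* $T$ if $\|W\|_{\max}\le\Gamma-T\Delta$. Headroom is tracked explicitly, because on an unbounded grid a real rank-one term already gives arbitrarily small error [3].

The results involve the distortion-rate function $\mathcal D$ of a uniform point on the circle. For $t\ge0$, put

$$
\phi(t)=-\log_2\int_{-1/2}^{1/2}2^{-tu^2}du,\qquad \beta(t)=\phi(t)-t\phi'(t),\qquad \mathcal D(\beta(t))=\phi'(t).
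$$

By Lemma B.1, this defines $\mathcal D$ on $[0,\infty)$, and

$$
1-c_*\sqrt b\le12\,\mathcal D(b)\le4^{-b},\qquad c_*=\sqrt{(8/5)\ln2}\approx1.053. \tag{2}
$$

The best allocation of $b$ bits over the spectrum has value

$$
\Phi_\lambda(b)=\min\Big\{\sum_j\lambda_j\mathcal D(b_j):\ b_j\ge0,\ \sum_jb_j\le b\Big\}.
$$

## 3 Proposed Algorithms: Low-Rank Factors as Shifts of the Grid

Both algorithms draw $R$ at random with a block structure, and then choose $L$ by comparing rounding errors. The first compares two shifts per block.

> **Algorithm 1: BinaryShift**
>
> **Input:** $W$, rank $k$, column weights $h_j\ge0$ (by default $h_j=H_{jj}$).
>
> 1. Split the columns into blocks $J_1,\dots,J_k$ of size at most $\lceil d/k\rceil$.
> 2. Draw independent uniform signs $\xi_j$. Set $R_{tj}=\xi_j$ for $j\in J_t$, and $R_{tj}=0$ otherwise.
> 3. Draw the entries of $U$ independently and uniformly from $[-\Delta/4,\Delta/4]$.
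> 4. For each row $i$ and block $J_t$, try both values $L_{it}=\pm\Delta/4$. In each trial, round $W_{ij}-L_{it}R_{tj}$ to the nearest $Q_{ij}\in\mathbb Q_Q+U_{ij}$, for $j\in J_t$.
> 5. Keep the trial with the smaller value of $\sum_{j\in J_t}h_j(W-Q-LR)_{ij}^2$.

The second algorithm adds error feedback. Write $H=(M+I)D(M+I)^\top$, with $M$ strictly upper triangular and $D=\operatorname{diag}(D_1,\dots,D_d)\succeq0$. Put $G=I-(M+I)^{-1}$. Given a row $v$, LDLQ [2] proceeds through $j=1,\dots,d$. It rounds $x_j=v_j+\sum_{i<j}\eta_iG_{ij}$ to the nearest dithered grid point $q_j$, and sets $\eta_j=x_j-q_j$. Then $v-q=\eta(M+I)^{-1}$, so

$$
(v-q)H(v-q)^\top=\sum_jD_j\eta_j^2. \tag{3}
$$

In the absence of saturation, the feedback is at most $\omega\Delta$, where $\omega=\frac12\max_j\sum_i|G_{ij}|$.

Let $P$ be the largest prime not exceeding $2^{B_R}$, so that $P>2^{B_R-1}$. Let $N=\min\{2^{B_L},P\}$. For $\epsilon\in(0,1]$, define

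$$
b=\frac{k\log_2N-3\epsilon^{-1}\log_2P}{1+2\epsilon},\qquad \Lambda=3\epsilon^{-2}\log_2P. \tag{4}
$$

> **Algorithm 2: CodedLDLQ**
>
> **Input:** $W$, $H$, and $k,B_L,B_R,\epsilon$ with $b>0$.
>
> 1. Find $t$ with $\sum_j\beta(tD_j)=b$. Put $b_j=\beta(tD_j)$ and $\bar b_j=\min\{b_j,\log_2P\}$.
> 2. Cut the columns into consecutive blocks, closing a block $J$ as soon as $\bar b_J:=\sum_{j\in J}\bar b_j\ge\Lambda$.
> 3. Assign $k_J=\big\lceil\big((1+\epsilon)\bar b_J+2\epsilon^{-1}\log_2P\big)/\log_2N\big\rceil$ rows of $R$ to block $J$. Draw the entries of the submatrix $R_J\in\mathbb R^{k_J\times J}$ independently and uniformly from $\frac\Delta P\mathbb Z\cap[-\frac\Delta2,\frac\Delta2)$. All other entries of $R$ are zero.
> 4. Draw a full dither $U$.
> 5. For each row $w$, treat the blocks in order. On block $J$, continue LDLQ on $w_J-\ell R_J$ for every $\ell\in\{-\frac{N-1}2,-\frac{N-3}2,\dots,\frac{N-1}2\}^{k_J}$. Keep the trial minimizing $\sum_{j\in J}D_j\eta_j^2$, and store its $\ell$ in $L$.

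**Computational Complexity**: Given the weights $h_j$, Alg. 1 takes $O(nd)$ operations. Alg. 2 makes at most $P^{11/\epsilon^2}$ trials per row and block (App. C.3). After the LDL decomposition and the scalar equation in step 1, it takes $O(nd^2P^{11/\epsilon^2})$ operations. This is polynomial for fixed $\epsilon$ and $B_R=O(\log d)$.

**Removing the Dither**: The analysis of both algorithms treats each row separately, so all rows may share the same dither. Then $U$ has rank one, and a format without dither can store it as one additional real rank-one term.

## 4 Approximation Error Analysis

The first theorem needs no headroom and holds in every dimension.

**Theorem 4.1 (Square-root law).** *Let $B_Q\ge1$.*

*(a) If $\|W\|_{\max}\le\Gamma$, then Alg. 1 never saturates, uses $B_L=1$ and $B_R=2$, and satisfies*

$$
\mathcal E\le\frac{\Delta^2}{12}\operatorname{Tr}(H)\Big(1-\frac13\sqrt{\frac kd}\Big).
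$$

*With $r$ additional real rank-one terms and suitable weights $h_j$, the trace can be replaced by $\sum_{i>r}\lambda_i$. Applied to $W^\top$ with unit weights, the algorithm gives $\mathcal E\le\frac{\Delta^2}{12}d\lambda_1\big(1-\frac13\sqrt{k/n}\big)$.*

*(b) Let $H=\lambda_1I$. For every scheme, even one with unrestricted real factors, some $W$ with $\|W\|_{\max}\le\Delta/2$ has*

$$
\mathcal E\ge\frac{\Delta^2}{12}d\lambda_1\Big(1-C\sqrt{\frac{B_Qk}{\min\{n,d\}}}\Big),
$$

*where $C$ is an absolute constant.*

For each fixed $B_Q$, the best possible bound in terms of the quantities in (1) is therefore

$$
\frac{\Delta^2}{12}\,d\lambda_{\max}\Big(1-\Theta\Big(\sqrt{k/\min\{n,d\}}\Big)\Big).
$$

No sharper analysis of the round-then-fit step can reach this bound. For $H=I$ and full dither, the rounding error $\eta$ has independent uniform entries. A rank-$k$ fit removes at most $k\,\mathbb E\|\eta\|_2^2=O(k(n+d)\Delta^2)$ from a total of $nd\Delta^2/12$.

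The next theorem identifies the constant.

**Theorem 4.2 (Exact gain of quantized factors).**

*(a) Fix $B_L,B_R\ge1$. Let $k\to\infty$ with $k=o(\min\{n,d\})$, and let $T/\sqrt{\ln(nd)}\to\infty$. There are uniform grids $\mathbb Q_L,\mathbb Q_R$ and a scheme with full dither such that, for every $X$ and every $W$ with headroom $T$,*

$$
\mathcal E\le\frac{\Delta^2}{12}\operatorname{Tr}(H)\big(1-(1-o(1))\,c_*\sqrt\rho\big).
$$

*(b) Let $H=\lambda_1I$. For all parameter values and every scheme, some $W$ with $\|W\|_{\max}\le\Delta/2$ has*

$$
\mathcal E\ge\frac{\Delta^2}{12}\operatorname{Tr}(H)\big(1-c_*\sqrt\rho\big).
$$

*If the dither is full, this holds for every $W$.*

In this regime the rank and the two bit-widths matter only through the total number of bits. In particular, sign factors gain as much per bit as factors of any fixed precision.

**Theorem 4.3 (Arbitrary spectrum).**

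*(a) Let $b>0$ be as in (4), and let $W$ have headroom $\omega+3\epsilon^{-2}B_R2^{B_L}$. Then Alg. 2 uses rank at most $k$, never saturates, and satisfies*

$$
\mathcal E\le\Delta^2\Big(\Phi_\lambda(b)+\frac43\,4^{-B_R}\operatorname{Tr}(H)\Big).
$$

*(b) Let $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. For every scheme, some $W$ with $\|W\|_{\max}\le\Delta/2$ has*

$$
\mathcal E\ge\Delta^2\Big(1-c_*\sqrt{kB_R/n}\Big)\Phi_\lambda(kB_L).
$$

Two regimes illustrate the result.

(i) **Dimension-free bit-widths.** By (2), every $1\le j\le d$ satisfies

$$
12\,\Phi_\lambda(b)\le\sum_{i>j}\lambda_i+4^{-b/j}\operatorname{Tr}(H).
$$

Take $\epsilon=1$, $k\ge6$ and $B_L=B_R=B$, so that $b\ge k(B-1)/6$. For any $c\ge1$ and $\delta\in(0,\frac12)$, a bit-width $B=O(c\log(1/\delta))$ then gives

$$
\mathcal E\le\frac{\Delta^2}{12}\sum_{i>ck}\lambda_i+\delta\Delta^2\operatorname{Tr}(H).
$$

Given the headroom, quantized factors of rank $k$ thus remove $ck$ eigenvalues from the bound. The real factors of [3] remove $k$.

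(ii) **Exact leading term.** Suppose that $B_L\le B_R\to\infty$, $B_R=o(kB_L)$, $kB_R=o(n)$ and $4^{-B_R}\operatorname{Tr}(H)=o(\Phi_\lambda(kB_L))$. Let $\epsilon\to0$ slowly. Since $\log_2N\ge B_L(1-1/B_R)$, the upper and lower bounds become

$$
(1+o(1))\,\Delta^2\,\Phi_\lambda\big((1-o(1))kB_L\big)\qquad\text{and}\qquad(1-o(1))\,\Delta^2\,\Phi_\lambda(kB_L).
$$

Among Hessians with a given spectrum, the worst-case error is thus identified with no constant-factor loss in either the error or the bits.

### 4.1 Analysis Outline

For Thm. 4.1(a), the losses of the two trials on a block of size $s$ differ by a sum of $s$ independent terms. The better trial therefore gains an amount of order $\sqrt s$. For Thm. 4.3(a), the random linear code makes many trials behave as if they were independent, and Weyl's inequality passes from the pivots $D_j$ to the eigenvalues.

Thm. 4.2(a) is harder. Fixing $R$ would waste its bits, while varying both factors produces many strongly correlated products. A peeling argument confines the positive correlation of any two products to a rectangle. Lemma C.1 shows that the rows and columns of this rectangle are almost determined by a small sample. This controls the second moment of the number of good shifts.

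The lower bounds use mutual information for quantized factors and chaining for real factors.

## 5 Conclusions

When the low-rank factors are chosen together with the rounding, their benefit grows as the square root of their size. This order was shown to be optimal for every fixed backbone bit-width. With spare range, the exact constant was found, as was the leading term for a general spectrum. The main open questions are whether the constant of Thm. 4.2 can be reached efficiently, and what replaces it without headroom.

## References

[1] R. Saha, N. Sagan, V. Srivastava, A. J. Goldsmith, M. Pilanci. Compressing large language models using low rank and low precision decomposition. NeurIPS, 2024. arXiv:2405.18886.

[2] J. Chee, Y. Cai, V. Kuleshov, C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. NeurIPS, 2023.

[3] S. Zhang, R. Saab. GPTQ-intrinsic LoRA: A near-optimal algorithm for low-precision quantization with low-rank adaptation. arXiv:2606.01412, 2026.

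[4] R. Saab, H. Zhang, S. Zhang. Lower bounds on layerwise calibration error in post-training neural-network weight quantization. arXiv:2612.31837, 2026.

[5] D. Jin, B. IslamBouli, T. Goel, H. Guo, Y. Kim. BiLoCo: Binary low-rank corrections for post-training quantization. arXiv:2610.32243, 2026.

[6] E. Lifar, S. Savkin, O. Ordentlich, Y. Polyanskiy. WaterSIC: Information-theoretically (near) optimal linear layer quantization. arXiv:2603.04956, 2026.

[7] J. H. Conway, N. J. A. Sloane. *Sphere Packings, Lattices and Groups*. Springer, 3rd ed., 1999.

[8] Q. Wang, C. He. Design and analysis of LDGM-based codes for MSE quantization. arXiv:0801.2423.

[9] T. Gariby, U. Erez. On general lattice quantization noise. arXiv:1906.01680.

[10] M. H. Yassaee, M. R. Aref, A. Gohari. A technique for deriving one-shot achievability results in network information theory. ISIT, 2013.

[11] X. Sun, A. B. Nobel. On the maximal size of large-average and ANOVA-fit submatrices in a Gaussian random matrix. arXiv:1009.0562.

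[12] A. M. Frieze. On the independence number of random graphs. *Discrete Math.* 81, 1990.

[13] N. Srebro, N. Alon, T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. NIPS, 2004.

[14] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

[15] P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[16] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.

[17] H. Weyl. Inequalities between the two kinds of eigenvalues of a linear transformation. *Proc. Natl. Acad. Sci. USA* 35, 1949.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

---

## Appendix A: Notations

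All proofs are scaled so that $\Delta=1$. The circle $\mathbb T=\mathbb R/\mathbb Z$ is identified with $[-\frac12,\frac12)$. Write $e(x)=e^{2\pi\mathrm ix}$ and $\psi(x)=\operatorname{dist}(x,\mathbb Z)^2$. The function $\psi$ is 1-Lipschitz. At a uniform point of $\mathbb T$ it has mean $1/12$ and variance $1/180$.

Put $Y_{ij}=W_{ij}-U_{ij}+\Gamma \bmod 1$. For any matrix $A$ and any feasible $Q$,

$$
(W-Q-A)_{ij}^2\ge\psi(Y_{ij}-A_{ij}). \tag{5}
$$

If $|W_{ij}-A_{ij}-U_{ij}|\le\Gamma+\frac12$, the quantizer is *unsaturated*. Nearest rounding then leaves the error $Y_{ij}-A_{ij}\bmod1$, and equality holds in (5).

## Appendix B: The Distortion-Rate Function of the Circle

Let $g_t(u)=2^{\phi(t)-tu^2}$, a probability density on $\mathbb T$.

**Lemma B.1 (Properties of $\mathcal D$).**

*(i) The function $\mathcal D$ is decreasing and log-convex on $[0,\infty)$, has $\mathcal D(0)=1/12$, and satisfies (2).*

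*(ii) For all $t,b\ge0$, $\phi(t)\le t\mathcal D(b)+b$. A law on $\mathbb T$ whose relative entropy to the uniform law is $b$ bits has second moment at least $\mathcal D(b)$.*

*(iii) The function $x\mapsto\phi(e^x)$ is increasing and convex.*

*(iv) For $\epsilon>0$, $\log_2\int g_t^{1+\epsilon}\le\epsilon(1+\epsilon)\beta(t)$.*

*Proof.* Differentiation gives $\phi'(t)=\mathbb E_{g_t}u^2$ and $V(t):=-\phi''(t)=\ln2\cdot\operatorname{Var}_{g_t}(u^2)$. Hence $\beta(t)=\int_0^tsV(s)\,ds$ is strictly increasing.

The number $2\ln2\cdot t\phi'(t)$ is the second moment of a standard Gaussian conditioned on a symmetric interval that grows with $t$. It is therefore increasing and less than 1. This proves (iii). Since $\phi(t)\to\infty$, it also shows that $\beta(t)\to\infty$.

At $b=\beta(t)$ one has $\mathcal D'(b)=-1/t$. So $(\ln\mathcal D)'(b)=-1/(t\phi'(t))$ is increasing and at most $-2\ln2$. This gives log-convexity and the upper bound in (2).

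The tangent to the convex function $\mathcal D$ at $\beta(t)$ is $b\mapsto(\phi(t)-b)/t$, which gives the first claim of (ii). For the second, the relative entropy of the given law to $g_t$ equals $b+t\,\mathbb Eu^2-\phi(t)$ and is nonnegative. Choose $t$ with $\beta(t)=b$. The case $b=0$ is immediate.

Next, $V$ is nonincreasing. Indeed, $V'$ is a negative multiple of the third central moment of $u^2$. The variable $u^2$ has a nonincreasing density on $(0,\infty)$, so it is a mixture of uniform laws on intervals $[0,\Theta]$. With $m_p=\mathbb E\Theta^p$, its third central moment is

$$
\tfrac14(m_3-2m_1m_2+m_1^3)=\tfrac14\,\mathbb E\big[\Theta(\Theta-m_1)^2\big]\ge0.
$$

Consequently,

$$
\Big(\tfrac1{12}-\phi'(t)\Big)^2=2\int_0^tV(s)\int_0^sV(s')\,ds'\,ds\le2V(0)\beta(t)=\frac{\ln2}{90}\,\beta(t),
$$

which is the lower bound in (2). Finally, Taylor's formula and $\beta(t)\ge t^2V(t)/2$ give

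$$
\log_2\int g_t^{1+\epsilon}=(1+\epsilon)\phi(t)-\phi(t+\epsilon t)\le\epsilon\beta(t)+\tfrac12\epsilon^2t^2V(t)\le\epsilon(1+\epsilon)\beta(t).\qquad\blacksquare
$$

## Appendix C: Derivations of the Upper Bounds

### C.1 Proof of Thm. 4.1(a): Approximation Error of BinaryShift

Since $|U_{ij}|+|(LR)_{ij}|\le\frac12$, no trial saturates. Fix a row $i$, and let $e_j^\pm$ be the errors of the two trials. The variables $U_{ij}+\xi_j/4$ are independent and uniform on $[-\frac12,\frac12]$. Hence so are the $e_j^+$, and almost surely

$$
e_j^-=e_j^+-\tfrac12\operatorname{sign}(e_j^+),\qquad v_j:=(e_j^+)^2-(e_j^-)^2=|e_j^+|-\tfrac14.
$$

The $v_j$ are independent and uniform on $[-\frac14,\frac14]$. For a block $J$, let $Z=\sum_{j\in J}h_jv_j$. Then $\mathbb EZ^2=\|h_J\|_2^2/48$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2/3)^{1/2}=\|h_J\|_2/12$. The better trial therefore has expected loss

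$$
\frac1{12}\sum_{j\in J}h_j-\frac12\mathbb E|Z|\le\frac1{12}\Big(1-\frac1{2\sqrt{|J|}}\Big)\sum_{j\in J}h_j\le\frac1{12}\Big(1-\frac13\sqrt{\frac kd}\Big)\sum_{j\in J}h_j, \tag{6}
$$

where the last step uses $|J|\le2d/k$.

Let $E=W-Q-LR$. Negating a single $e_j^+$ preserves the joint law, negates $e_j^-$, and changes no decision. So $\mathbb E[E_{ij}E_{il}]=0$ for $j\ne l$. Summing (6) with $h_j=H_{jj}$ proves the first claim.

For the second, let $V_r$ contain the top $r$ eigenvectors of $H$, and let $\tilde H=(I-V_rV_r^\top)H(I-V_rV_r^\top)$. Run the algorithm with $h_j=\tilde H_{jj}$ and add the term $(EV_r)V_r^\top$. The error becomes $\frac1n\mathbb E\operatorname{Tr}(E\tilde HE^\top)$, and $\operatorname{Tr}\tilde H=\sum_{i>r}\lambda_i$.

For the third, apply (6) to $W^\top$ and use $\operatorname{Tr}(EHE^\top)\le\lambda_1\|E\|_F^2$. $\blacksquare$

### C.2 Proof of Thm. 4.2(a): Using the Bits of Both Factors

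**The scheme.** Let $\mathcal A_B=\{\pm\frac12,\pm\frac32,\dots,\pm\frac{2^B-1}2\}$, and set

$$
a=\min\Big\{k^{1/4},\ \big(T/\sqrt{\ln(nd)}\big)^{1/2}\Big\}\to\infty,\qquad\theta=\frac a{\sqrt k}\to0.
$$

In this subsection $L\in\mathcal A_{B_L}^{n\times k}$, $R\in\mathcal A_{B_R}^{k\times d}$, and the low-rank term is $A=\theta LR$. The scale $\theta$ is absorbed into $\mathbb Q_L$.

Let $\mathcal C$ be the set of pairs with $\|A\|_{\max}\le T$. The scheme chooses uniformly among the pairs in $\mathcal C$ that minimize $\sum_{i,j}\psi(Y_{ij}-A_{ij})$, and then rounds $W-A$. The headroom prevents saturation.

The matrix $Y$ is uniform on $\mathbb T^{n\times d}$. Its law and the set $\mathcal C$ are invariant under signed permutations of the columns, so the law of the error matrix $E$ is invariant too. Thus $\mathbb E[E^\top E]$ is a multiple of the identity.

Put $\chi=\sqrt{180}\,(\frac1{12}-\psi)$, which is bounded and has mean 0 and variance 1 on $\mathbb T$. Then

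$$
\mathcal E=\operatorname{Tr}(H)\Big(\frac1{12}-\frac{\mathbb E\mathcal M}{nd\sqrt{180}}\Big),\qquad\mathcal M=\max_{\mathcal C}\sum_{i,j}\chi(Y_{ij}-A_{ij}). \tag{7}
$$

Let $S=nd\rho\ln2$, so that there are $e^S$ pairs, and let $\tau=\sqrt{2S/(nd)}$. The hypotheses give $\tau\to0$ and $n+d=o(S)$. Since $12\tau/\sqrt{180}=c_*\sqrt\rho$, it suffices to prove that $\mathbb E\mathcal M\ge(1-o(1))\tau nd$.

Fix $\epsilon\in(0,1)$. Implied constants may depend on $\epsilon,B_L,B_R$, and on nothing else.

**Good pairs.** The autocorrelation of $\chi$ is

$$
\kappa(x)=\int_{\mathbb T}\chi(u)\chi(u+x)\,du=\sum_{h\ne0}w_he(hx),\qquad w_h=|\hat\chi(h)|^2,\quad\sum_hw_h=1.
$$

Choose $h_0$ with $\sum_{|h|>h_0}w_h\le\epsilon/4$, and put $\delta=\epsilon^2/64$.

Call $\ell,\ell'\in\mathcal A_{B_L}^k$ *far* if they differ in at least $k/a$ coordinates. Call a sequence $r_1,\dots,r_s\in\mathcal A_{B_R}^k$ *$\delta$-balanced* if

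$$
\Big|\frac1s\sum_{p=1}^se\big(h\theta\langle\ell-\ell',r_p\rangle\big)\Big|\le\delta\qquad\text{for all far }\ell,\ell'\text{ and all }1\le|h|\le h_0.
$$

The same definitions apply with the two alphabets exchanged. A pair in $\mathcal C$ is *good* if the columns of $R$ and the rows of $L$ are both $\delta$-balanced. Let $\mathcal G$ be the set of good pairs.

A uniform element of $\mathcal A_B$ is the sum of a uniform $\pm\frac12$ and an independent variable. Hence, for uniform $r$, far $\ell,\ell'$, $1\le|h|\le h_0$ and small $\theta$,

$$
\big|\mathbb E\,e(h\theta\langle\ell-\ell',r\rangle)\big|\le\prod_t|\cos(\pi h\theta(\ell_t-\ell'_t))|\le\cos(\pi\theta)^{k/a}\le e^{-\pi^2a/2}\to0.
$$

There are $e^{O(k)}$ balance conditions, and $k=o(\min\{n,d\})$. By Hoeffding's inequality, a uniform pair satisfies all of them with probability $1-o(1)$. The same inequality gives $\Pr(\|A\|_{\max}>T)\le2nd\,e^{-\Omega(T^2/a^2)}=o(1)$. Therefore $|\mathcal G|=(1-o(1))e^S$.

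**Peeling.** For two good pairs with products $A,A'$, put $K_{ij}=\kappa(A_{ij}-A'_{ij})$. Starting from the whole matrix $K$, repeatedly delete a row whose remaining entries sum to at most $\epsilon d$, or a column whose remaining entries sum to at most $\epsilon n$. The process ends at a possibly empty rectangle $I\times J$ with

$$
\sum_{j\in J}K_{ij}>\epsilon d\quad(i\in I),\qquad\sum_{i\in I}K_{ij}>\epsilon n\quad(j\in J). \tag{8}
$$

Each entry outside the rectangle was deleted exactly once, so

$$
\sum_{(i,j)\notin I\times J}K_{ij}\le2\epsilon nd. \tag{9}
$$

**Lemma C.1 (Correlated pairs are rare).** *Fix $(L,R)\in\mathcal G$ and sets $I,J$, and let $\alpha=|I||J|/(nd)$. At most $\exp((1-\alpha)S+o(S))$ pairs $(L',R')\in\mathcal G$ satisfy (8).*

*Proof. Step 1: a list bound.* Let $r_1,\dots,r_s$ be $2\delta$-balanced, and fix $x_p\in\mathbb R$ and $z_p\in\{0,1\}$. The claim is that only $e^{o(k)}$ vectors $\ell$ satisfy

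$$
\frac1s\sum_pz_p\,\kappa(x_p-\theta\langle\ell,r_p\rangle)\ge\epsilon/2. \tag{10}
$$

The argument is that of the Johnson bound. Give $\mathbb C^s$ the inner product normalized by $1/s$. Set $y_h=(z_pe(hx_p))_p$ and $u_{h,\ell}=(e(h\theta\langle\ell,r_p\rangle))_p$. By the Fourier expansion of $\kappa$, each solution of (10) has $\operatorname{Re}\langle y_h,u_{h,\ell}\rangle\ge\epsilon/4$ for some $1\le|h|\le h_0$.

If $q$ pairwise far solutions share the same $h$, then

$$
\frac{q\epsilon}4\le\Big\|\sum_\ell u_{h,\ell}\Big\|\le\sqrt{q+2\delta q^2},
$$

and so $q\le32/\epsilon^2$. A maximal family of pairwise far solutions thus has at most $64h_0/\epsilon^2$ members. The Hamming balls of radius $k/a=o(k)$ around its members cover all solutions, and each ball has $e^{o(k)}$ points. This proves the claim.

*Step 2: sampling.* Let $(L',R')\in\mathcal G$ satisfy (8). Sample $s=\lceil C'(k+\ln(nd))\rceil$ column indices $j_p$ uniformly with replacement, where $C'$ is a large constant. By Hoeffding's inequality and a union bound over $e^{O(k)}+n$ events, some sample has both of the following properties:

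- the columns $r'_{j_1},\dots,r'_{j_s}$ of $R'$ are $2\delta$-balanced;
- $\frac1s\sum_p\mathbf 1\{j_p\in J\}K_{ij_p}\ge\epsilon/2$ for every $i\in I$.

Given these indices and columns, each row $\ell'_i$ with $i\in I$ solves (10) with the known values $x_p=A_{ij_p}$ and $z_p=\mathbf 1\{j_p\in J\}$. So it has $e^{o(k)}$ possible values. Symmetrically, a sample of $s$ rows of $L'$ leaves $e^{o(k)}$ values for each column $r'_j$ with $j\in J$.

*Step 3: counting.* The two samples, including their indices, can be specified in $\exp(O((k+\ln(nd))^2))=e^{o(S)}$ ways. The rows in $I$ and the columns in $J$ then contribute a factor $e^{o(k(n+d))}=e^{o(S)}$. The remaining rows and columns contribute

$$
2^{kB_L(n-|I|)+kB_R(d-|J|)}\le e^{(1-\alpha)S},
$$

because $\alpha\le\min\{|I|/n,|J|/d\}$. $\blacksquare$

**First moment.** Let $\mathcal T$ be the set of $Z\in\mathbb T^{n\times d}$ such that

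$$
\Big|\sum_{(i,j)\in I\times J}(\chi(Z_{ij})-\tau)\Big|\le\epsilon\tau nd\qquad\text{for every rectangle }I\times J.
$$

Let $\mu$ be the uniform law on $\mathbb T^{n\times d}$, and let $\nu$ be the product law with entry density $1+\tau\chi$. Under $\nu$, each $\chi(Z_{ij})$ has mean $\tau$. Hoeffding's inequality gives $\nu(\mathcal T)\ge1-2^{n+d+1}e^{-\Omega(S)}\to1$.

The relative entropy of $\nu$ to $\mu$ is $nd(\tau^2/2+O(\tau^3))=S+o(S)$ nats. By data processing, it is at least $\nu(\mathcal T)\ln(1/\mu(\mathcal T))-\ln2$. Hence $\mu(\mathcal T)\ge e^{-S-o(S)}$.

Let $\mathcal N$ count the good pairs with $Y-A\in\mathcal T$. Then $\mathbb E\mathcal N\ge e^{-o(S)}$.

**Second moment.** Take two good pairs, with peeled rectangle $I\times J$ of relative area $\alpha$. If both are counted by $\mathcal N$, then

$$
\Xi:=\sum_{i,j}\chi(Y_{ij}-A_{ij})+\sum_{(i,j)\notin I\times J}\chi(Y_{ij}-A'_{ij})\ge(2-\alpha-3\epsilon)\tau nd.
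$$

Grouped by entry, $\Xi$ is a sum of $nd$ independent, centered, bounded variables. By (9), its variance is at most $(2-\alpha+4\epsilon)nd$. Thus

$$
\ln\mathbb Ee^{\tau\Xi}\le\tfrac12\tau^2\operatorname{Var}\Xi+O(\tau^3nd)\le(2-\alpha+4\epsilon)S+o(S).
$$

By Markov's inequality, both pairs are counted with probability at most $\exp(-(2-\alpha)S+10\epsilon S+o(S))$.

Now sum over the at most $e^S$ first pairs, the $2^{n+d}$ choices of $(I,J)$, and the second pairs counted by Lemma C.1. The terms in $\alpha$ cancel, leaving $\mathbb E\mathcal N^2\le e^{10\epsilon S+o(S)}$. For large $k$, therefore,

$$
\Pr\big(\mathcal M\ge(1-\epsilon)\tau nd\big)\ge\Pr(\mathcal N>0)\ge\frac{(\mathbb E\mathcal N)^2}{\mathbb E\mathcal N^2}\ge e^{-11\epsilon S}.
$$

**Concentration.** Changing one entry of $Y$ changes $\mathcal M$ by at most $\sqrt{180}/4$. McDiarmid's inequality gives $\Pr(\mathcal M\ge\mathbb E\mathcal M+x)\le\exp(-8x^2/(45nd))$ for $x\ge0$. Comparing the last two bounds yields

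$$
\mathbb E\mathcal M\ge(1-\epsilon-6\sqrt\epsilon)\,\tau nd.
$$

The scheme does not depend on $\epsilon$, so letting $\epsilon\to0$ and using (7) completes the proof. $\blacksquare$

### C.3 Proof of Thm. 4.3(a): Approximation Error of CodedLDLQ

**Rank and range.** There are at most $b/\Lambda+1$ blocks. Since $N\le P$, each satisfies $k_J\log_2N\le(1+\epsilon)\bar b_J+\epsilon\Lambda$. By (4),

$$
\sum_Jk_J\log_2N\le(1+2\epsilon)b+\epsilon\Lambda=k\log_2N.
$$

Also $\bar b_J\le\Lambda+\log_2P$, so $k_J\log_2N\le11\epsilon^{-2}\log_2P$. This bounds the number of trials. It also shows that every shift has entries of size at most $k_JN/4\le3\epsilon^{-2}B_R2^{B_L}$. Induction on $j$ now gives $|x_j|\le\Gamma$ and $|\eta_j|\le\frac12$ in every trial.

**Target densities.** Let $f_j$ be the density of $u+u'\bmod1$, where $u'$ is uniform on $[-\frac1{2P},\frac1{2P})$ and independent of $u$. Take $u\sim g_{tD_j}$ if $b_j\le\log_2P$, and $u=0$ otherwise. Then

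$$
\frac1P\sum_{c=0}^{P-1}f_j\Big(x+\frac cP\Big)=1,\qquad\int\psi f_j\le\mathcal D(b_j)+\frac1{12P^2},\qquad\int f_j^{1+\epsilon}\le2^{\epsilon(1+\epsilon)\bar b_j}. \tag{11}
$$

The identity holds because the translates of the support of $u'$ tile $\mathbb T$. The second bound uses $\psi(x)\le x^2$. The third follows from Jensen's inequality and Lemma B.1(iv), or from $\int f_j^{1+\epsilon}=P^\epsilon$ when $u=0$.

**One block.** Fix a row and a block $J$, and condition on the randomness of all earlier blocks. Their feedback is then a fixed vector. Adding it to the entries of $Y$ in this row and block gives a uniform point $y\in\mathbb T^J$, independent of $R_J$.

The errors of trial $\ell$ are $\eta(y_\ell)$, where $y_\ell=y-\ell R_J$ and

$$
\eta_j(y)=y_j+\sum_{i\in J,\,i<j}\eta_i(y)G_{ij}\ \bmod1.
$$

This triangular map preserves the uniform law on $\mathbb T^J$. Define

$$
F(y)=\prod_{j\in J}f_j(\eta_j(y)),\qquad\gamma(y)=\sum_{j\in J}D_j\Big(\frac14-\eta_j(y)^2\Big)\ge0.
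$$

The average of $F$ over any coset of $(P^{-1}\mathbb Z/\mathbb Z)^J$ equals 1. To see this, apply the identity in (11) to one coordinate at a time, starting with the last.

Each $y_\ell$ is uniform and independent of $R_J$. For $\ell'\ne\ell$, the integer vector $\ell-\ell'$ is nonzero modulo the prime $P$. Given $y_\ell$, the point $y_{\ell'}$ is therefore uniform on such a coset, and $\mathbb E[F(y_{\ell'})\mid y_\ell]=1$.

Let $K=N^{k_J}$ be the number of trials. Bound the maximum from below by a weighted average, with $0/0=0$, and apply Jensen's inequality conditionally on $y_\ell$:

$$
\mathbb E\max_\ell\gamma(y_\ell)\ge\sum_\ell\mathbb E\frac{\gamma(y_\ell)F(y_\ell)}{\sum_{\ell'}F(y_{\ell'})}\ge\int\gamma F\,\frac K{F+K}\ge\int\gamma F-\frac{\sum_{j\in J}D_j}{4K^\epsilon}\int F^{1+\epsilon}.
$$

The last step uses $x/(1+x)\le x^\epsilon$. By (11) and the choice of $k_J$, one has $K^{-\epsilon}\int F^{1+\epsilon}\le P^{-2}$. The expected loss of the chosen trial is thus at most

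$$
\sum_{j\in J}D_j\Big(\mathcal D(b_j)+\frac1{3P^2}\Big).
$$

Sum over the blocks, and use (3), $D_j\le H_{jj}$ and $P>2^{B_R-1}$. This gives

$$
\mathcal E\le\sum_jD_j\mathcal D(b_j)+\tfrac43\,4^{-B_R}\operatorname{Tr}(H).
$$

**From pivots to eigenvalues.** The triangular matrix $(M+I)D^{1/2}$ has eigenvalues $\sqrt{D_j}$ and singular values $\sqrt{\lambda_j}$. Lemmas E.1 and B.1(iii) give $\sum_j\phi(tD_j)\le\sum_j\phi(t\lambda_j)$. For any allocation $b'_j\ge0$ with $\sum_jb'_j\le b$, Lemma B.1(ii) then yields

$$
t\sum_jD_j\mathcal D(b_j)=\sum_j\phi(tD_j)-b\le\sum_j\phi(t\lambda_j)-b\le t\sum_j\lambda_j\mathcal D(b'_j).
$$

Hence $\sum_jD_j\mathcal D(b_j)\le\Phi_\lambda(b)$. $\blacksquare$

## Appendix D: Derivations of the Lower Bounds

Let $W$ have independent entries uniform on $[-\frac12,\frac12]$. It suffices to bound the error averaged over $W$. Condition on the dither and on the internal randomness of the scheme. Then $Y$ is uniform on $\mathbb T^{n\times d}$.

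### D.1 Proof of Thms. 4.2(b) and 4.3(b): Quantized Factors

Let $Y_j$ and $r_j$ denote the columns of $Y$ and $R$, and measure information in bits. Put $b_j=\frac1nI(Y_j;L)$. The columns of $Y$ are independent, so

$$
\sum_jb_j\le\tfrac1nI(Y;L)\le kB_L.
$$

Let $Z=Y-LR\bmod1$, and let $\mathsf h$ denote differential entropy on the torus. Then

$$
-\sum_i\mathsf h(Z_{ij})\le-\mathsf h(Y_j\mid L,r_j)=I(Y_j;L,r_j)\le nb_j+kB_R.
$$

The number $-\mathsf h(Z_{ij})$ is the relative entropy of $Z_{ij}$ to the uniform law. Apply (5), Lemma B.1(ii), and the convexity and monotonicity of $\mathcal D$. For diagonal $H$, they give

$$
\mathcal E\ge\sum_j\lambda_j\,\mathcal D\Big(b_j+\frac{kB_R}n\Big). \tag{12}
$$

If $H=\lambda_1I$, Jensen's inequality bounds (12) from below by $\operatorname{Tr}(H)\mathcal D(\rho)$, and (2) proves Thm. 4.2(b). Under full dither, $Y$ is uniform for each fixed $W$, so the same argument applies without averaging over $W$.

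For a general spectrum, log-convexity gives $\mathcal D(x+x')\ge12\,\mathcal D(x)\mathcal D(x')$. So (12) is at least $12\,\mathcal D(kB_R/n)\,\Phi_\lambda(kB_L)$, and (2) proves Thm. 4.3(b). $\blacksquare$

**Remark**: Suppose that the codebooks are selected from $2^s$ candidates after seeing the data, for example through stored dynamic ranges. Treating the selection as part of $L$ only replaces $kB_L$ by $kB_L+s/n$.

### D.2 Proof of Thm. 4.1(b): Real Factors

For a matrix $A$ of rank at most $k$, let $\bar A$ be its entrywise clipping to $[-\Gamma-2,\Gamma+2]$. Since $|W_{ij}-U_{ij}|\le1$, an entry with $|A_{ij}|>\Gamma+2$ has error greater than 1 for every feasible $Q$. Together with (5), this gives

$$
\|W-Q-A\|_F^2\ge\frac{nd}{12}-\Xi_A,\qquad\Xi_A=\sum_{i,j}\Big(\frac1{12}-\psi(Y_{ij}-\bar A_{ij})\Big).
$$

The process $\Xi_A$ is centered. By Hoeffding's inequality, it has subgaussian increments for the metric $\min\{\|\bar A-\bar A'\|_F,\sqrt{nd}\}$.

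Regard matrices as functions on $[n]\times[d]$, and put $v=k(n+d)$. Each comparison of an entry of $LR$ with a threshold is the sign of a quadratic polynomial in $v$ variables. By Lemma E.2, any $10v$ such comparisons have at most $(160e)^v<2^{10v}$ outcomes. The matrices of rank at most $k$ therefore have pseudo-dimension less than $10v$. Clipping is monotone, so it does not increase the pseudo-dimension.

Rescale the clipped matrices to take values in $[0,1]$, where the squared $L_2$ distance is at most the $L_1$ distance. Lemma E.3 then shows that, for $0<x\le1$, the original clipped matrices are covered by $\exp(C_1v\ln(C_1\Gamma/x))$ Frobenius balls of radius $x\sqrt{nd}$. Since $\Gamma=(2^{B_Q}-1)/2$, Lemma E.4 gives

$$
\mathbb E\sup_A\Xi_A\le C_2\sqrt{nd}\int_0^1\sqrt{v\ln(C_1\Gamma/x)}\,dx\le C_3\sqrt{nd\,vB_Q}\le C_4\,nd\sqrt{\frac{B_Qk}{\min\{n,d\}}},
$$

with absolute constants $C_1,\dots,C_4$. The claim follows from $\mathcal E=\frac{\lambda_1}n\,\mathbb E\|W-Q-LR\|_F^2$. $\blacksquare$

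## Appendix E: Auxiliary Results

**Lemma E.1 (Weyl [17]).** *Let a square matrix have eigenvalues $\mu_j$ and singular values $s_j$. If $f$ is continuous and increasing on $[0,\infty)$ and $f(e^x)$ is convex, then $\sum_jf(|\mu_j|)\le\sum_jf(s_j)$.*

**Lemma E.2 (Sign patterns [14, 15]).** *A family of $q\ge v$ real polynomials of degree at most $p$ in $v$ variables has at most $(8epq/v)^v$ sign patterns in $\{-,0,+\}^q$.*

The *pseudo-dimension* of a function class is the largest number of pairs $(z_i,c_i)$ for which the comparisons $f(z_i)>c_i$ realize every binary pattern.

**Lemma E.3 (Haussler [16]).** *A class of $[0,1]$-valued functions with pseudo-dimension at most $p$ is covered, in $L_1$ of any probability measure, by $e(p+1)(2e/x)^p$ balls of radius $x\in(0,1]$.*

**Lemma E.4 (Dudley; see [18, Thm. 8.1.3]).** *If a centered process satisfies $\|\Xi_s-\Xi_{s'}\|_{\psi_2}\le\varrho(s,s')$ for a metric $\varrho$ with covering numbers $N_\varrho(x)$, then $\mathbb E\sup_s\Xi_s\le C\int_0^\infty\sqrt{\ln N_\varrho(x)}\,dx$.*

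## Appendix F: Limitations and Further Discussions

Only Thm. 4.1 gives an upper bound for a backbone of one or two bits. To create headroom $T$ for a given $W$, the step must be $2\|W\|_{\max}/(2^{B_Q}-1-2T)$. This enlargement is negligible in Thm. 4.2 when $2^{B_Q}\gg T/\sqrt\rho$, and to leading order in Thm. 4.3 when $2^{B_Q}\gg T$. The feedback term $\omega$ vanishes for diagonal $H$, but it can be large in general.

The scheme of Thm. 4.2 is an exhaustive search, and the running time of Alg. 2 has a large exponent. The lower bounds concern a uniform scalar backbone with a prescribed step, and the least favorable eigenvectors of $H$. They do not cover the $E_8$ backbone used in the experiments of [1], and particular weights or Hessians may admit smaller errors. No experiments were performed, and no claim is made about perplexity or downstream accuracy.
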